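# A Direct Approach to Learning Coherent Half-Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth and Zelenko studied the learning of a half-space when Nature presents only examples on which it agrees with a second half-space. Their main structural theorem says that the separators that make no errors in this setting form the cone generated by the two normals. They derive it from Farkas' Lemma.

We prove the theorem by reading off the labels of four examples, with no duality or separation theorem. The same reasoning applies to any Boolean constraint on any number of linearly independent half-spaces.

We also give a short proof of their Perceptron mistake bound. Their robustness theorem is false as stated. We give a counterexample and prove a corrected form, in which the required radius grows only as the square root of the number of flipped attributes.

## Introduction

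A classifier is often one of several that look at the same input, and their answers have to fit together. In the model of (Roth & Zelenko 2000), inputs on which the answers conflict never occur. Many hypotheses then become as good as the target, and a learner benefits from this without knowing about the other classifiers.

That paper has three theorems on coherent half-spaces: a mistake bound (its Theorem 3, stated without proof), a description of all error-free separators (its Theorem 4), and a claim of robustness to attribute noise (its Theorem 6, with a sketch). We regard the second as the main theorem, since it determines exactly what coherency gives to any linear learner and is used in the argument for the third. We treat all three.

In the published proof of the main theorem, the nontrivial inclusion is an instance of Farkas' Lemma, so the work is done inside that lemma. The lemma is usually proved by a projection or separation theorem, and even the elementary proof of (Dax 1997) relies on an active set method. None of this is needed here. Two independent linear forms can be given any pair of values, so we can choose examples whose labels are exactly the inequalities to be proved. The only facts used are orthogonal decomposition and the solvability of two independent linear equations.

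Two printed statements need correction. The main theorem is printed with strictly positive coefficients, which leaves out the target itself. We prove it in full generality with the two boundary rays restored. The robustness theorem has a more serious flaw, and one of its hypotheses has to be changed.

## Distributional Coherency

Concepts are Boolean, with values $\pm1$. We set $sgn(t)=1$ for $t\ge0$ and $sgn(t)=-1$ for $t<0$. Given $w_1,w_2\in R^n$, let $f_i(x)=sgn(w_i\cdot x)$. The target is $f_1$, and unless stated otherwise the constraint is $f_1=f_2$. The following definitions are from (Roth & Zelenko 2000).

**Definition 1 (Coherent Domain)** The coherent domain is $X'=\{x\in R^n: f_1(x)=f_2(x)\}$. A distribution $D$ is $f_1$-compatible if $D(X')=1$.

**Definition 2 (Error-Free Separators)**
$$E(w_1,w_2)=\{w\in R^n: sgn(w\cdot x)=f_1(x)\text{ for all }x\in X'\}.$$

For a point $x$ we write
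$$s=w_1\cdot x,\qquad t=w_2\cdot x.$$
Thus $X'$ consists of the *positive examples*, with $s,t\ge0$, and the *negative examples*, with $s,t<0$. When $w_1,w_2$ are unit vectors we also write
$$\alpha=w_1\cdot w_2,\qquad u=\frac{w_1+w_2}{2},\qquad \beta=|u|^2=\frac{1+\alpha}{2}.$$

The model extends the co-training setting of (Blum & Mitchell 1998). It also appears in (Roth & Zelenko 1999), and its generalization properties are studied in (Garg & Roth 2001). We have seen only the abstracts of the last two papers. The only earlier proof of the main theorem known to us is the one through Farkas' Lemma.

Our tools are classical. The choice of examples in the main proof is the dual basis argument, familiar in convex geometry for cones with independent generators. The mistake bound uses the potential argument of (Novikoff 1963). The use of the bisector $u$ comes from Roth and Zelenko's robustness sketch.

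## Learning Linear Separators

We begin with the mistake bound. The Perceptron starts with $h=0$ and predicts $sgn(h\cdot x)$. When it errs on a point $x$ with label $y$, it replaces $h$ by $h+yx$. A unit vector $w_i$ separates a sequence with margin $2\delta_i>0$ if $y(w_i\cdot x)\ge\delta_i$ for every labeled example $(x,y)$ in it.

**Theorem 1 (Roth & Zelenko 2000, Theorem 3)** Suppose the unit vectors $w_1,w_2$ separate the same labeled sequence with margins $2\delta_1,2\delta_2$, and all its points have norm at most $R$. Let $\delta=(\delta_1+\delta_2)/2$. Then the Perceptron makes at most $\beta R^2/\delta^2$ mistakes.

**Proof:** At a mistake $y(h\cdot x)\le0$, so the update raises $|h|^2$ by at most $R^2$. It raises $u\cdot h$ by $y(s+t)/2\ge\delta$. Hence, after $M$ mistakes,
$$M\delta\le u\cdot h\le|u|\,|h|\le R\sqrt{\beta M},$$
and $M\le\beta R^2/\delta^2$. $\Box$

The gain comes from comparing the learner with $u$ rather than with the target. The main theorem lists all the vectors that can stand in for the target.

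**Theorem 2 (Main Theorem; Roth & Zelenko 2000, Theorem 4)** For all $w_1,w_2\in R^n$,
$$E(w_1,w_2)=\{aw_1+bw_2:\ a\ge0,\ b\ge0,\ a+b>0\}.$$

**Proof:** For such $a,b$, the value $as+bt$ is nonnegative on positive examples and negative on negative ones. So $aw_1+bw_2\in E(w_1,w_2)$.

Conversely, let $w\in E(w_1,w_2)$, and write $w=aw_1+bw_2+z$ with $z$ orthogonal to $w_1$ and $w_2$. The point $-z$ has $s=t=0$, so it is a positive example, and $0\le w\cdot(-z)=-|z|^2$. Thus $z=0$ and $w\cdot x=as+bt$ for all $x$. If $w_1,w_2$ are linearly independent, there are examples with
$$(s,t)=(1,0),\qquad(0,1),\qquad(-1,-1).$$
Their labels say that $a\ge0$, $b\ge0$ and $a+b>0$.

It remains to check dependent normals. If both are nonzero, then $w_2=cw_1$ and $w=\lambda w_1$. For $c<0$ the set on the right is the whole line spanned by $w_1$, and for $c>0$ the negative example $-w_1$ gives $\lambda>0$. If one normal is zero, by symmetry $w_2$, the positive example $w_1$ gives $a|w_1|^2\ge0$, so $w=|a|w_1+w_2$. $\Box$

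The printed statement has $a,b>0$. This cannot hold for independent normals, since $w_1\in E(w_1,w_2)$ by definition. Farkas' Lemma, too, yields only $a,b\ge0$.

The theorem does not depend on our treatment of ties. Taking $sgn(0)=-1$ replaces $X'$ by $-X'$ and leaves $E(w_1,w_2)$ unchanged. If $sgn(0)=0$ and the normals are nonzero, the same proof applies with $(1,\eta)$ and $(\eta,1)$ in place of $(1,0)$ and $(0,1)$, where $\eta>0$ tends to $0$.

**Corollary 1** If $w_1,w_2$ are unit vectors and $\alpha>-1$, the unit vectors in $E(w_1,w_2)$ form the great circle arc of length $\cos^{-1}\alpha$ from $w_1$ to $w_2$.

**Proof:** By Theorem 2 they are the normalized points of the segment from $w_1$ to $w_2$, which misses the origin. $\Box$

For $\alpha=-1$ the only such unit vectors are $w_1$ and $w_2$.

Roth and Zelenko remark that their description has analogues for other symmetric constraints. For independent normals the argument above covers every constraint. We leave out the points that lie on the hyperplanes, so that ties play no role.

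**Theorem 3** Let $w_1,\dots,w_m$ be linearly independent, let $f_i(x)=sgn(w_i\cdot x)$, and let $G\subseteq\{-1,1\}^m$ be a nonempty set of allowed outcomes. Let $X_G$ consist of the points $x$ with all $w_i\cdot x\ne0$ and $(f_1(x),\dots,f_m(x))\in G$. A nonzero $w$ satisfies $sgn(w\cdot x)=f_1(x)$ on $X_G$ if and only if
$$w=\sum_i a_iw_i,\quad\text{with }\ \sigma_1\sigma_ia_i\ge0\ \text{ for all } i \text{ and all }\sigma\in G.$$

**Proof:** Put $s_i=w_i\cdot x$. If $x\in X_G$ has outcome $\sigma$, then
$$f_1(x)\sum_i a_is_i=\sum_i\sigma_1\sigma_ia_i\,|s_i|.\tag{1}$$
Under the stated condition all terms on the right are nonnegative, and at least one is positive because $w\neq0$. So $w$ labels $x$ correctly.

Conversely, write $w=\sum_i a_iw_i+z$ with $z$ orthogonal to all the $w_i$. By independence $(s_1,\dots,s_m)$ takes every value in $R^m$, and in particular $X_G$ is nonempty. Moving a point of $X_G$ along $z$ changes no $s_i$, but would give $w\cdot x$ both signs if $z\ne0$. So $z=0$. Now for each $\sigma\in G$ the right side of (1) is nonnegative for all positive values of $|s_1|,\dots,|s_m|$. Hence each of its coefficients is nonnegative. $\Box$

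In words, $w_i$ may be added to the target when the constraint forces $f_i$ to agree with $f_1$, and subtracted when it forces them to disagree. Otherwise it cannot be used.

## Robustness

In this section and the next, distributions are over $\{0,1\}^n$, $H$ is the Hamming distance, and $k$ is a positive integer. We use Roth and Zelenko's notion of robustness.

**Definition 3 (Attribute Robustness)** Let $S_k(f)$ be the set of $x\in\{0,1\}^n$ such that $f(x')=f(x)$ whenever $H(x,x')\le k$. The pair $(D,f)$ is $(\epsilon,k)$-robust if $D(S_k(f))>1-\epsilon$.

Their Theorem 6 considers unit normals and an $f_1$-compatible $D$ such that
$$D\{x:|x|\le r\}<\epsilon\quad\text{for some }r>k\sqrt{\frac{2}{1-\alpha}}.$$
It concludes that some linear separator $f$ agrees with $f_1$ almost surely and makes $(D,f)$ an $(\epsilon,k)$-robust pair. However, irrelevant attributes can make $|x|$ large without making anything robust.

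**Example 1** Fix any $\alpha\in(-1,1)$, $k\ge1$, $\epsilon\in(0,1)$ and $r>0$. Choose an integer $n>r^2+3$ and a number $c>0$ with $(5-c^2)/(5+c^2)=\alpha$. The unit vectors
$$w_1=\frac{(2,-1,c,0,\dots,0)}{\sqrt{5+c^2}},\qquad w_2=\frac{(2,-1,-c,0,\dots,0)}{\sqrt{5+c^2}}$$
have inner product $\alpha$. Let $D$ be uniform on
$$x=(1,1,0,1,\dots,1),\qquad x'=(0,1,0,1,\dots,1).$$
Both linear forms are strictly positive at $x$ and strictly negative at $x'$, so $D$ is $f_1$-compatible. Both points have squared norm at least $n-2>r^2$. But $H(x,x')=1$, and any $f$ that agrees with $f_1$ almost surely has $f(x)\ne f(x')$. Therefore $D(S_k(f))=0$, whether or not $f$ is linear.

The published sketch uses a lower bound on the angle between $x$ and the bisecting hyperplane. That bound holds when $x$ lies in the span of the normals, but not in general.

## When Coherency implies Robustness

The remedy is to measure only the part of $x$ that the two concepts see. Let $P$ be the orthogonal projection onto the span of $w_1$ and $w_2$.

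**Theorem 4** Let $w_1,w_2$ be unit vectors with $\alpha<1$, and let $D$ be $f_1$-compatible. Suppose that
$$D\{x:|Px|\le r\}<\epsilon\quad\text{for some }r\ge\sqrt{\frac{2k}{1-\alpha}}.$$
Then $f(x)=sgn(u\cdot x)$ agrees with $f_1$ almost surely, and $(D,f)$ is $(\epsilon,k)$-robust.

**Proof:** Since $u\cdot x=(s+t)/2$, the function $f$ agrees with $f_1$ on $X'$. If $\alpha=-1$, then $f$ is constant and hence robust. (On the cube it equals the separator with normal $(1,\dots,1)$.)

Otherwise let $v=(w_1-w_2)/2$. Then $u,v$ form an orthogonal basis of the span, with $|u|^2=\beta$ and $|v|^2=1-\beta$. On $X'$ we have $|s-t|\le|s+t|$, that is, $|v\cdot x|\le|u\cdot x|$. Hence
$$|Px|^2=\frac{(u\cdot x)^2}{\beta}+\frac{(v\cdot x)^2}{1-\beta}\le\frac{(u\cdot x)^2}{\beta(1-\beta)}.$$
As $r^2\ge k/(1-\beta)$, every $x\in X'$ with $|Px|>r$ satisfies $|u\cdot x|>\sqrt{\beta k}$. Flipping at most $k$ bits moves $x$ a Euclidean distance of at most $\sqrt k$, so it changes $u\cdot x$ by at most $\sqrt{\beta k}$. Thus all such points of the cube lie in $S_k(f)$, and their total probability exceeds $1-\epsilon$. $\Box$

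If $D$ is supported in the span of the normals, then $Px=x$ and we recover the original claim with $\sqrt k$ in place of $k$. Roth and Zelenko also mention a margin condition, $D\{x:|w_1\cdot x|\le r\}<\epsilon$, as a way of meeting their hypothesis. It meets the corrected one as well, because $|Px|\ge|w_1\cdot x|$.

## Conclusions

The error-free separators for two coherent half-spaces can be found without linear programming duality. One example forces a separator into the span of the normals, and three more give the conditions on its coefficients. The same span governs robustness: coherency protects a point that is far from the intersection of the two hyperplanes, while distance from the origin alone gives no protection.

The method extends to any number of concepts with independent normals. For an arbitrary dependent family under the equality constraint, the problem includes computing the dual of a general polyhedral cone with nonempty interior, and our argument does not cover that case.

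## References

Blum, A., and Mitchell, T. 1998. Combining labeled and unlabeled data with co-training. In *Proc. of the Annual Conference on Computational Learning Theory*, 92–100.

Dax, A. 1997. An elementary proof of Farkas' lemma. *SIAM Review* 39(3):503–507.

Garg, A., and Roth, D. 2001. Learning coherent concepts. In *Proc. of the International Conference on Algorithmic Learning Theory*, 135–150.

Novikoff, A. 1963. On convergence proofs for perceptrons. In *Proc. of the Symposium on the Mathematical Theory of Automata*, volume 12, 615–622.

Roth, D., and Zelenko, D. 1999. Coherent concepts, robust learning. In *SOFSEM'99: Theory and Practice of Informatics*. Springer.

Roth, D., and Zelenko, D. 2000. Toward a theory of learning coherent concepts. In *Proc. of the Seventeenth National Conference on Artificial Intelligence (AAAI)*.
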